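\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cA}{\mathcal{A}_N}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}

\title{\bfseries High dimensional alpha tests with $L_q$-norms of diverging order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhao, Ma and Feng (2026) test for zero pricing errors by summing the second, fourth and sixth powers of $N$ intercept $t$-statistics. They show that these three sums are asymptotically jointly normal and independent of the maximum. We prove both conclusions simultaneously for all even orders up to $\log(N/\lambda^2)-(\log N)^{2/3}$, where $\lambda$ is the largest eigenvalue of the error correlation matrix. The leading term of this bound is sharp. For independent assets, normality and independence both fail at orders $c\log N$ with $c>1$. Our assumptions are also weaker: correlations need not be sparse, and errors need not have a fourth moment. Under weak dependence, the added orders give a test that attains the Ingster--Donoho--Jin detection boundary. The maximum combined with any fixed set of orders does not attain it.
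\end{abstract}

\section{Introduction}

This paper concerns the joint test of zero intercepts in a factor pricing regression with many assets. Excess returns on $N$ assets are observed at $T$ dates and follow
\[
Y_{it}=\alpha_i+\beta_i^\T f_t+\varepsilon_{it},\qquad i\le N,\quad t\le T,
\]
where $f_t$ contains $p$ observed factors. The factors price the assets when
\[
H_0:\ \alpha_1=\dots=\alpha_N=0.
\]

For small $N$, the standard tools are the individual $t$-statistics of Jensen (1968) and the test of Gibbons, Ross and Shanken (1989). The latter inverts the residual covariance matrix and is unavailable when $N>T$. For large $N$, Pesaran and Yamagata (2024) sum the squared $t$-statistics, which suits dense alternatives. Feng et al.\ (2022) take their maximum, which suits very sparse ones. Xia and Zhang (2024) and Liu, Yan and Wang (2026) give procedures that adapt to unknown sparsity.

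Intermediate norms of fixed order were studied for high-dimensional means by Xu et al.\ (2016), He et al.\ (2021) and Zhang, Wang and Shao (2025). Zhao, Ma and Feng (2026), henceforth ZMF, brought them to alpha testing. Their Theorem~2.1 gives the joint normal limit of the $L_2$, $L_4$ and $L_6$ statistics, and their Theorem~2.5 gives independence from the $L_\infty$ statistic. They assume sub-Gaussian innovations, a sparse correlation matrix and $\sqrt N(\log N)^6=o(T)$. General arguments for sum--maximum independence appear in Feng et al.\ (2024) and Shi (2026).

Fixed orders do not span the range between $L_2$ and $L_\infty$, because the $L_q$-norm starts to resemble the maximum only when $q$ is comparable to $\log N$. For i.i.d.\ variables, the passage from normal to stable limits as $q$ grows is known from Ben Arous, Bogachev and Molchanov (2005), Bogachev (2006) and Jan{\ss}en (2010). Kock and Preinerstorfer (2023) use growing orders in the Gaussian sequence model. Kock and Preinerstorfer (2024) extend that approach to estimated moments, with dimension $o(T^{2/5})$ under about four moments. Giessing and Fan (2020) give Gaussian and bootstrap approximations for $L_q$-norms of unstudentized sums. We know of no joint limit theorem for diverging orders that covers dependent, studentized, non-Gaussian coordinates with $N>T$.

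We make three contributions. First, we prove a joint normal approximation for all even orders up to essentially $\log(N/\lambda^2)$. We show that this range cannot be enlarged by any constant factor, and we estimate the covariance matrix over the whole range. Second, we prove that this growing block of statistics is asymptotically independent of the maximum. Both theorems hold under weaker assumptions than those of ZMF. Third, we obtain a calibrated combination test that attains the detection boundary of Ingster (1997) and Donoho and Jin (2004). Thresholding methods are known to attain this boundary in related models (Delaigle, Hall and Jin, 2011; Zhong, Chen and Xu, 2013). Here it is attained by the plain power sums and the maximum.

Section~2 states the results and Section~3 concludes. All proofs are in the Appendix.

\section{Methodology}
\subsection{Single $L_q$-norm Test}

Let $F=(f_1,\dots,f_T)^\T$, and let $M_F$ be the projection onto the orthogonal complement of its columns. Let $P$ be the projection onto the columns of $(1_T,F)$. Put
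\[
M=I_T-P,\qquad w_T=1_T^\T M_F1_T,\qquad b=M_F1_T/\sqrt{w_T},\qquad v=T-p-1,\qquad \ell=\log N .
\]
With $Y_i=(Y_{i1},\dots,Y_{iT})^\T$, the $t$-statistics and the statistic of even order $a$ are
\[
t_i=\frac{b^\T Y_i}{(Y_i^\T MY_i/v)^{1/2}},\qquad
Q_{a,N}=\frac1{\sqrt N}\sum_{i=1}^N(t_i^a-\mu_{a,v}).
\]
Here $\mu_a=(a-1)!!$ and $\mu_{a,v}=\mu_a\prod_{j\le a/2}(1-2j/v)^{-1}$ are the $a$th moments of the standard normal and $t_v$ laws. Ratios with zero denominator are set to zero. Limits are taken as $N,T\to\infty$.

\begin{assumption}[Factor design]\label{a1}
The number $p$ is fixed, and $(1_T,F)$ is nonrandom with full column rank. Moreover, $\max_t|b_t|\le C_bT^{-1/2}$ and $\max_tP_{tt}\le1/2$.
\end{assumption}

\begin{assumption}[Independent component model]\label{a2}
The error vectors are $\varepsilon_t=\Sigma^{1/2}z_t$, with $\sigma_i^2=\Sigma_{ii}>0$. The entries $z_{it}$ are independent copies of a fixed variable $z$ with $\E z=0$ and $\E z^2=1$.
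\end{assumption}

\begin{assumption}[Weak cross-sectional dependence]\label{a3}
The largest eigenvalue $\lambda$ of the error correlation matrix $R=(r_{ij})$ satisfies $\lambda\le N^{1/2-c_0}$ for some $c_0>0$.
\end{assumption}

\begin{assumption}[High-dimensional growth]\label{a4}
$\sqrt N\,\omega_T\to0$, where $\omega_T=\E\min(z^4/T,\,z^2)$.
\end{assumption}

\begin{remark}
Assumption~\ref{a4} means $N=o(T^2)$ when $\E z^4<\infty$. If only $\E|z|^\nu<\infty$ for some $2<\nu<4$, it holds for $N=O(T^{\nu-2})$.

Random factors independent of the errors are covered by conditioning, provided Assumption~\ref{a1} holds with probability tending to one. The assumptions of ZMF therefore imply ours. They impose the same bound on $b$. Their tail and eigenvalue conditions on the factors give $\max_tP_{tt}=\max_t\{b_t^2+f_t^\T(F^\T F)^{-1}f_t\}=o_p(1)$. Their sparsity condition gives $\lambda\le\max_i\sum_j|r_{ij}|=o(N^{1/12})$.
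\end{remark}

The Hermite expansion of an even power is $y^a=\sum_mc_{am}H_m(y)$, where $c_{am}=\binom am\mu_{a-m}$ and $m\le a$ is even. Define
\begin{equation}\label{B}
\kappa_m=\frac1N\sum_{i,j}r_{ij}^m,\qquad
B_{aa'}=\sum_{m=2,4,\dots,\min(a,a')}c_{am}c_{a'm}\,m!\,\kappa_m .
\end{equation}
For $a,a'\le6$, this is the covariance matrix of ZMF without its negligible $v^{-1}$ corrections. Let $\cA=\{2,4,\dots,q_N\}$, where the even integer $q_N$ satisfies
\begin{equation}\label{range}
2\le q_N\le\log(N/\lambda^2)-(\log N)^{2/3}.
\end{equation}
Write $T_N^\circ=(Q_{a,N}/\sqrt{B_{aa}})_{a\in\cA}$. Let $Z_N$ be a centered Gaussian vector with covariances $B_{aa'}/\sqrt{B_{aa}B_{a'a'}}$. A rectangle is a product of intervals, bounded or not.

\begin{theorem}\label{clt}
Under Assumptions~\ref{a1}--\ref{a4}, condition \eqref{range} and $H_0$,
\[
\sup_{\text{rectangles }\mathcal R}\bigl|\Prb(T_N^\circ\in\mathcal R)-\Prb(Z_N\in\mathcal R)\bigr|\to0 .
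\]
\end{theorem}

The case $q_N=6$ contains Theorem~2.1 of ZMF. Under their assumptions one may take $q_N\sim\frac56\log N$. When $\lambda=N^{o(1)}$ one may take $q_N\sim\log N$.

The leading term in \eqref{range} is the best possible for every size of $\lambda$. In the next theorem, $L_{\infty,N}=\max_it_i^2$. Part (i) is the Student analogue of the known i.i.d.\ transition cited in Section~1.

\begin{theorem}\label{sharp}
Let the errors be Gaussian, and suppose that Assumption~\ref{a1}, $N=o(T^2)$ and $H_0$ hold. Fix $c_1>1$, and let $q$ be an even integer depending on $N$.
\begin{enumerate}
\item[(i)] Suppose $R=I_N$ and $q/\log N\to c_1$. Then no centering and scaling makes $Q_{q,N}$ converge to $N(0,1)$. Moreover,
\[
\liminf\ \sup_{x,y}\bigl|\Prb(Q_{q,N}\le x,L_{\infty,N}\le y)-\Prb(Q_{q,N}\le x)\Prb(L_{\infty,N}\le y)\bigr|>0 .
\]
\item[(ii)] For any integers $1\le\lambda\le N^{1/2-c_0}$, there are correlation matrices with largest eigenvalue $\lambda$ for which $Q_{q,N}/\sqrt{B_{qq}}$ does not converge to $N(0,1)$ when $q/\log(N/\lambda^2)\to c_1$.
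\end{enumerate}
\end{theorem}

Since $R$ need not be sparse, we estimate $\kappa_m$ by sample splitting. Take $q_N+1$ disjoint blocks of $\lfloor T/(q_N+1)\rfloor$ dates. Let $\widehat S^{(l)}$, $l=0,\dots,q_N$, be the unbiased residual covariance matrix from the regression on a constant and the factors within block $l$. Set
\[
\widehat\kappa_m=\frac1N\sum_{i,j}\bigl(\widehat S^{(0)}_{ii}\widehat S^{(0)}_{jj}\bigr)^{-m/2}\prod_{l=1}^m\widehat S^{(l)}_{ij}.
\]
Define $\widehat B$ by substituting $\widehat\kappa_m$ in \eqref{B}, and put $T_{a,N}=Q_{a,N}/\widehat B_{aa}^{1/2}$. The Schur product theorem gives $\widehat\kappa_m\ge0$, so $\widehat B$ is positive semidefinite.

\begin{theorem}\label{bhat}
Under Assumptions~\ref{a1}--\ref{a4} and \eqref{range}, for any alphas,
\[
\max_{a,a'\in\cA}\bigl|\widehat B_{aa'}/B_{aa'}-1\bigr|=O_p\bigl(\ell^3\omega_T^{1/2}\bigr).
\]
\end{theorem}

We turn to power. Put $\delta_i=\sqrt{w_T}\,\alpha_i/\sigma_i$. For $\gamma\in(1/2,1)$ and $\tau>0$, let $H_1(\gamma,\tau)$ state that exactly $\lceil N^{1-\gamma}\rceil$ alphas are nonzero and that each of them has $|\delta_i|\ge\sqrt{2\tau\log N}$. Their positions and signs are arbitrary.

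\begin{theorem}\label{power}
Suppose that Assumptions~\ref{a1}--\ref{a4}, \eqref{range} and $H_1(\gamma,\tau)$ hold, and that $\lambda=N^{o(1)}$.
\begin{enumerate}
\item[(i)] If $\gamma-1/2<\tau'<\min(\tau,1/4)$ and $a\in\cA$ satisfies $a/\log N\to4\tau'$, then $\Prb(T_{a,N}\ge N^c)\to1$ for some $c>0$.
\item[(ii)] If $\tau>(1-\sqrt{1-\gamma})^2$, then $\Prb\{L_{\infty,N}\ge(2+c)\log N\}\to1$ for some $c>0$.
\item[(iii)] Let the errors be Gaussian with $R=I_N$, and let every nonzero $|\delta_i|$ equal $\sqrt{2\tau\log N}$, where $\tau<(1-\sqrt{1-\gamma})^2$. Then $L_{\infty,N}$ and each $Q_{a,N}$ of fixed order change by $o_p(1)$ when the alphas are set to zero.
\end{enumerate}
\end{theorem}

\subsection{Combination Test}

The whole block of power sums separates from the maximum. Let $y\sim N(0,R)$.

\begin{theorem}\label{indep}
Under the conditions of Theorem~\ref{clt}, uniformly over rectangles $\mathcal R$ and real $u$,
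\[
\Prb(T_N^\circ\in\mathcal R,\ L_{\infty,N}\le u)-\Prb(Z_N\in\mathcal R)\,\Prb\bigl(\max_iy_i^2\le u\bigr)\to0 .
\]
The same holds with $(T_{a,N})_{a\in\cA}$ in place of $T_N^\circ$.
\end{theorem}

Let $\widehat G$ be the distribution function of the largest coordinate of $Z_N$, computed with $\widehat B$ in place of $B$. It can be simulated in dimension $q_N/2$. Define
\[
p_L=1-\widehat G\bigl(\max_{a\in\cA}T_{a,N}\bigr),\qquad
p_\infty=1-G_\infty(L_{\infty,N}-2\ell+\log\ell),
\]
where $G_\infty(x)=\exp(-\pi^{-1/2}e^{-x/2})$. The combined test at level $\xi$ rejects when $\min(p_L,p_\infty)\le1-\sqrt{1-\xi}$.

\begin{corollary}\label{comb}
Suppose that Assumptions~\ref{a1}--\ref{a4} and \eqref{range} hold.
\begin{enumerate}
\item[(i)] If $H_0$ holds and $\max_iy_i^2-2\ell+\log\ell$ has limit law $G_\infty$, then $(p_L,p_\infty)$ converges to a pair of independent uniform variables. Hence the combined test has asymptotic size $\xi$. The Cauchy combination $\{\cot(\pi p_L)+\cot(\pi p_\infty)\}/2$ of Liu and Xie (2020) has a standard Cauchy limit.
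\item[(ii)] If $\lambda=N^{o(1)}$ and $q_N\sim\log N$, the combined test is consistent against $H_1(\gamma,\tau)$ whenever
\[
\tau>\tau^*(\gamma):=\begin{cases}\gamma-1/2,&1/2<\gamma<3/4,\\ (1-\sqrt{1-\gamma})^2,&3/4\le\gamma<1.\end{cases}
\]
\end{enumerate}
\end{corollary}

The Gumbel condition in (i) holds, for example, if $\lambda$ is bounded and $\max_{i\ne j}|r_{ij}|$ is bounded away from one (Cai, Liu and Xia, 2014, Lemma~6). For bounded $\lambda$, one may take $q_N$ to be the largest even integer below $\ell-2\ell^{2/3}$.

For independent Gaussian coordinates, $\tau^*$ is the optimal detection boundary (Ingster, 1997; Donoho and Jin, 2004). Known correlations can lower it (Hall and Jin, 2010). For every $\gamma\in(1/2,3/4)$, the interval $\gamma-1/2<\tau<(1-\sqrt{1-\gamma})^2$ is nonempty. On this interval our combined test is consistent. In the setting of Theorem~\ref{power}(iii), the $(L_2,L_4,L_6,L_\infty)$ combination of ZMF has there the same limiting rejection probability as under $H_0$.

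\section{Conclusion}

Joint normality of the $L_q$ alpha statistics, and their independence from the maximum, extend from three fixed orders to a logarithmic range of orders. Under weak dependence, this range together with the maximum reaches the optimal boundary for sparse alternatives.

The results are asymptotic, and we report no simulations. We have not determined the second-order term in \eqref{range}. When $\lambda$ grows polynomially, our sharpness result is a worst case over $R$. Serially dependent errors are not covered.

\section{Appendix}

\subsection{Useful Lemmas}

Throughout, $N$ is large and $\omega=\omega_T$. The constants $c,C>0$ do not depend on $N$, $T$, the asset or the order $a$. The Euclidean norm is $|\cdot|$. Since $\min(z^4,z^2)\ge z^2-1/4$,
\[
3/(4T)\le\omega=o(N^{-1/2}),\qquad \lambda\omega\le N^{-c_0}.
\]
We have $\sum_jr_{ij}^2\le\lambda$. By Schur's inequality, every entrywise power $R^{\circ m}$ has operator norm at most $\lambda$. Put $\Lambda_a^2=NB_{aa}$. Since $1\le\kappa_m\le\lambda$ for even $m\ge2$,
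\begin{equation}\label{Lam}
\tfrac23N\mu_{2a}\le\Lambda_a^2\le\lambda N\mu_{2a},\qquad \mu_{2a}\asymp(2a/e)^a .
\end{equation}

Let $\eta_{it}=\varepsilon_{it}/\sigma_i$. Write $\eta_i\in\mathbb R^T$ for the series of asset $i$, and $\eta_{\cdot t}=Az_t$ for the cross section at date $t$, where $AA^\T=R$. Then
\[
t_i=(\delta_i+b^\T\eta_i)/\sqrt{X_i},\qquad X_i=|M\eta_i|^2/v.
\]
A \emph{unit form} is a linear combination of the $z_{it}$, or of independent standard normal variables, whose coefficient vector has norm one.

\begin{lemma}[Tails]\label{tails}
Let $Y$ be a convex combination of squares of unit forms. Then $\E\min(Y^2/T,Y)\le C\omega$. Consequently, for $k\ge1$ and $u>0$,
\begin{gather*}
\Prb(Y>T/k)\le Ck^2\omega/T,\qquad \E Y\ind(Y>T/k)\le Ck\omega,\qquad \E\min(Y,T)^2\le CT\omega,\\
\E\min\{uY,(uY)^{3/2}\}\le Cu\sqrt{(1+Tu)\omega}.
\end{gather*}
\end{lemma}

\begin{proof}
Split each $z_{it}$ into its centered parts below and above $\sqrt T$ in absolute value. A unit form splits accordingly as $U=U'+U''$, with $\E U'^4\le16T\omega+3$ and $\E U''^2\le\omega$. Since $\min(U^4/T,U^2)\le16U'^4/T+4U''^2$, the first claim holds for $Y=U^2$. For Gaussian forms it follows from $3/T\le4\omega$.

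The function $\min(x^2,x)$ is within a factor of two of the convex function equal to $x^2$ on $[0,1]$ and to $2x-1$ afterwards. Jensen's inequality extends the claim to all $Y$. The next three bounds are immediate, and the last follows by Cauchy--Schwarz.
\end{proof}

Put $\eta^\circ_{it}=\eta_{it}\ind(|\eta_{it}|\le\sqrt T)$, $x_i=b^\T\eta_i^\circ$ and $n_i=\#\{t:|\eta_{it}|>\sqrt T\}$.

\begin{lemma}[Residual variances]\label{resid}
(i) Let $I$ be a given set of at least $T/(2\ell)$ dates. Let $X_{i,I}$ be the unbiased residual variance of $\eta_i$ in the regression restricted to $I$. Then $\Prb(\min_iX_{i,I}\ge1-\ell^{-2})\to1$.

(ii) Let $\cE$ be the event that $X_i\ge1-\ell^{-2}$, $n_i\le1$ and $|\eta_i^\circ|^2\le4T$ for all $i$. Then $\Prb(\cE)\to1$. On $\cE$ and under $H_0$,
\begin{equation}\label{selfn}
|t_i|\le(1+\ell^{-2})|x_i|+C .
\end{equation}
\end{lemma}

\begin{proof}
(i) Take $J=\lfloor|I|/L\rfloor$ disjoint groups of $L=\lceil\ell^3\rceil$ dates in $I$. Each group supports $L-p-1$ orthonormal vectors orthogonal to the regressors. Let $Y_j$ be the average of their squared inner products with $\eta_i$. The $Y_j$ are independent with mean one. By Bessel's inequality, the residual sum of squares is at least $(L-p-1)\sum_jY_j$.

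Independent nonnegative variables $V_j$ satisfy
\[
\Prb\Bigl\{\sum_j(V_j-\E V_j)\le-u\Bigr\}\le\exp\Bigl\{-u^2\Big/\Bigl(2\sum_j\E V_j^2\Bigr)\Bigr\}.
\]
Apply this with $V_j=\min(Y_j,T)$ and $u=J\ell^{-3}$, and use Lemma~\ref{tails}. We get $X_{i,I}\ge1-C\ell^{-3}$ except with probability $\exp\{-c/(\ell^{10}\omega)\}=o(1/N)$.

(ii) First, $\Prb(n_i\ge2)\le C\omega^2=o(1/N)$. Next, $e^{\theta u}\le1+\theta u+e^\theta u^2$ for $u\in[0,1]$ and $\theta\ge0$. Hence $\E\exp(\theta|\eta_i^\circ|^2/T)\le\exp(\theta+Ce^\theta\omega)$. Taking $e^\theta=1/\omega$ gives $\Prb(|\eta_i^\circ|^2>4T)\le C\omega^3$. Together with (i), this proves $\Prb(\cE)\to1$.

On $\cE$, suppose that $|\eta_{it}|>\sqrt T$. Since $M_{tt}\ge1/2$, we have $|\eta_{it}|/\sqrt2\le|M\eta_i|+|\eta_i^\circ|\le C|M\eta_i|$. So this single date contributes at most $C$ to $|t_i|$, which proves \eqref{selfn}.
\end{proof}

Fix an asset and drop its index. Put $o_t=b_t\eta_t^\circ$, so that $x=\sum_to_t$ and $|o_t|\le C_b$. Define
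\begin{gather*}
D=\frac1T\sum_t(\eta_t^{\circ2}-1),\qquad D_b=\sum_tb_t^2(\eta_t^{\circ2}-1),\qquad S_k=\sum_to_t^k,\qquad \Pi(s)=\prod_t(1+sb_t\eta_t),\\
\Omega=n+S_4+D^2+D_b^2+S_3^2+(1+|P\eta^\circ|^2)/T .
\end{gather*}
Note that $\Pi(s)$ uses the untruncated errors.

\begin{lemma}[Exponential weights]\label{tilt}
If $1\le\rho\le\sqrt\ell$ and $s$ is complex with $|s|=\rho$, then
\[
\E\bigl[\{|e^{sx}|+|e^{s^2/2}\Pi(s)|\}\,\Omega\bigr]\le e^{\rho^2/2+C\rho}\,\omega .
\]
\end{lemma}

\begin{proof}
Take either $\psi_t=e^{\theta o_t}$ with $\theta=\mathrm{Re}\,s$, or $\psi_t=|1+sb_t\eta_t|$ with $\theta=\mathrm{Im}\,s$. In both cases $|\psi_t-1|\le e^{C\rho}|b_t\eta_t|$. Since $|\E o_t|\le C\omega/T$, Jensen's inequality gives $\E\psi_t\ge1/2$.

Every complex $u$ satisfies $|1+u|\le1+\mathrm{Re}\,u+(\mathrm{Im}\,u)^2/2+C\min(|u|^2,|u|^3)$. This inequality, or Taylor's formula in the first case, combines with Lemma~\ref{tails} to give
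\[
\E\psi_t\le1+\theta^2b_t^2/2+e^{C\rho}\sqrt\omega/T .
\]
As $e^{C\rho}\sqrt\omega\to0$, we obtain $\prod_t\E\psi_t\le Ce^{\theta^2/2}$.

Let $\widetilde\E$ be expectation under the law with density proportional to $\prod_t\psi_t$. The dates remain independent. It suffices to prove $\widetilde\E\Omega\le e^{C\rho}\omega$. For a function $\zeta$ of $\eta_t$ with $|\zeta|\le C$,
\[
|\widetilde\E\zeta|\le2|\E\zeta|+e^{C\rho}(\E\zeta^2/T)^{1/2},\qquad
\widetilde\E|\zeta|\le e^{C\rho}(\E|\zeta|+\omega/T).
\]
The second bound uses $\E|b_t\eta_t|\ind(|\eta_t|>\sqrt T)\le C\omega/T$.

The summands of $n$ and $S_4$ are bounded and nonnegative, with means $O(\omega/T)$. Those of $D$, $D_b$ and $S_3$ are bounded, with means $O(\sqrt\omega/T)$ and second moments $O(\omega/T)$. These orders persist under $\widetilde\E$ up to factors $e^{C\rho}$. This handles the first five terms of $\Omega$. Likewise $|\widetilde\E\eta_t^\circ|\le e^{C\rho}T^{-1/2}$ and $\widetilde\E\eta_t^{\circ2}\le e^{C\rho}$. Since $P$ has rank $p+1$, we get $\widetilde\E|P\eta^\circ|^2\le e^{C\rho}$.
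\end{proof}

For even $a\le\ell$, put $\rho=\rho_a=\sqrt{a/2}$ and $K_a=a!\rho^{-a}e^{\rho^2}$. Stirling's formula gives $K_a\asymp\sqrt{a\mu_{2a}}$. For an entire function $g$, let $\cL_ag=g^{(a)}(0)$. Cauchy's formula gives
\begin{equation}\label{cauchy}
|\cL_ag|\le K_ae^{-\rho^2}\,\mathrm{avg}_{|s|=\rho}|g(s)| .
\end{equation}
Write $\Pi_i(s)=\sum_ms^me_{m,i}$, so that $e_{m,i}$ is the $m$th elementary symmetric polynomial in $(b_t\eta_{it})_t$. Then
\begin{equation}\label{orth}
\E e_{m,i}e_{m',j}=\ind(m=m')\,\theta_mr_{ij}^m/m!,\qquad 1-Cm^2/T\le\theta_m\le1 .
\end{equation}
Here $\theta_m$ is the probability that $m$ independent draws from the weights $(b_t^2)$ are distinct. Define
\[
W_a=\sum_i\cL_a\bigl[e^{s^2/2}\{\Pi_i(s)-1\}\bigr]=\sum_{m=2,4,\dots,a}c_{am}\,m!\sum_ie_{m,i}.
\]
By \eqref{orth}, $\E W_a^2\le\Lambda_a^2$.

\begin{proposition}[Expansion uniform in the order]\label{expand}
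Under $H_0$, for every even $a\le\ell$,
\[
\E\bigl[|\sqrt NQ_{a,N}-W_a|\,\ind_\cE\bigr]\le C\Lambda_a\bigl\{e^{-a/5}\sqrt N\omega+a^C\sqrt{\lambda\omega}\bigr\}.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: studentization.} On $\cE$, each asset satisfies
\begin{equation}\label{s1}
|t^a-x^a(1-aD/2)|\le Ca^2(|x|+C)^a\,\Omega .
\end{equation}
If $n=1$, then $\Omega\ge1+D^2$, and \eqref{s1} follows from \eqref{selfn}. If $n=0$, then $t=x/\sqrt X$ and $X-1=D+O(\Omega)$. Since $X\ge1-\ell^{-2}$,
\[
|X^{-a/2}-1+a(X-1)/2|\le Ca^2\min\{(X-1)^2,|X-1|\}\le Ca^2\Omega ,
\]
which again gives \eqref{s1}.

\emph{Step 2: passage to a product.} Put $V(s)=s^2D_b/2-s^3S_3/3-aD/2$. For $|s|=\rho$,
\begin{equation}\label{s2}
\bigl|e^{sx}(1-aD/2)-e^{s^2/2}\Pi(s)\{1+V(s)\}\bigr|\le C\rho^9\{|e^{sx}|+|e^{s^2/2}\Pi(s)|\}\,\Omega .
\end{equation}
When $\Omega>(2\rho)^{-6}$, this follows from the triangle inequality. Otherwise $n=0$ and $|so_t|\le1/2$ for all $t$. Expanding $\log(1+so_t)$ then yields
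\[
e^{sx}=e^{s^2/2}\Pi(s)\exp\{s^2D_b/2-s^3S_3/3+O(\rho^4S_4)\}.
\]
The last exponent and $aD$ are bounded, so \eqref{s2} follows by Taylor's formula.

Apply $\cL_a$ to the difference in \eqref{s2}. In \eqref{s1}, use $(|x|+C)^a\le a!\rho^{-a}e^{\rho(|x|+C)}$. Lemma~\ref{tilt} and \eqref{cauchy} give
\begin{equation}\label{s3}
\E\bigl[\bigl|t^a-\cL_a[e^{s^2/2}\Pi(1+V)]\bigr|\ind_\cE\bigr]\le K_ae^{-\rho^2/2+C\rho}\omega\le C\sqrt{\mu_{2a}}\,e^{-a/5}\omega .
\end{equation}
Also $\mu_a=\cL_ae^{s^2/2}\le K_ae^{-\rho^2/2}$ and $|\mu_{a,v}-\mu_a|\le Ca^2\mu_a/T$. So the change of centering obeys the same bound. It remains to control $\sum_i\cL_a[e^{s^2/2}\Pi_iV_i]$.

\emph{Step 3: cancellation across assets.} Write $V_i=\sum_tV_{it}$, where $V_{it}$ is the contribution of date $t$. Put $\zeta_{it}=V_{it}(1+sb_t\eta_{it})$. A superscript $(t)$ means that date $t$ is omitted. Then
\begin{equation}\label{split}
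\Pi_iV_i=\sum_t\zeta_{it}+\sum_{m\ge1}s^m\sum_t\zeta_{it}e^{(t)}_{m,i}.
\end{equation}
When $|\eta_{it}|>\sqrt T$ we have $|V_{it}|\le C\rho^2/T$. Lemma~\ref{tails} therefore gives $\E|\zeta_{it}|^2\le C\rho^8\omega/T$ and $|\E\zeta_{it}|\le C\rho^4\sqrt\omega/T$.

Fix $m\ge1$. As in \eqref{orth}, the vector $(e^{(t)}_{m,i})_i$ has a second-moment matrix of norm at most $\lambda/m!$. It is independent of date $t$. The variable $U_t=\sum_i(\zeta_{it}-\E\zeta_{it})e^{(t)}_{m,i}$ is a sum of orthogonal Hoeffding components, indexed by sets of $m+1$ dates containing $t$. Each such set occurs for at most $m+1$ values of $t$. Hence
\[
\E\Bigl|\sum_tU_t\Bigr|^2\le(m+1)\sum_t\E|U_t|^2\le C(m+1)\rho^8\lambda N\omega/m! .
\]
By Minkowski's inequality in $t$, the sum $\sum_{t,i}(\E\zeta_{it})e^{(t)}_{m,i}$ obeys the same final bound. Cauchy--Schwarz gives $\sum_m\rho^m\{(m+1)/m!\}^{1/2}\le C\rho^3e^{\rho^2/2}$. By \eqref{cauchy}, the second term of \eqref{split} thus contributes at most $C\rho^7K_a\sqrt{\lambda N\omega}$ in mean absolute value.

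\emph{Step 4: the additive term.} The even part in $s$ of $\sum_t\zeta_{it}$ is $s^2D_b/2-aD/2-s^4S_4/3$. Since $a$ is even,
\[
\cL_a\Bigl[e^{s^2/2}\sum_t\zeta_{it}\Bigr]=\tfrac12a\mu_a(D_{b,i}-D_i)-\tfrac13a(a-2)\mu_aS_{4,i}.
\]
The last term obeys the bound in \eqref{s3}, because $\E S_4\le C\omega$.

Put $d_t=b_t^2-1/T$, so that $\sum_td_t=0$ and $|d_t|\le C/T$. Up to an error of mean absolute value $CN\omega$,
\[
\sum_i(D_{b,i}-D_i)=\sum_td_t\,z_t^\T Hz_t,\qquad H=A^\T A,\quad \tr H=N,\quad \tr H^2\le\lambda N .
\]
The off-diagonal part has mean zero and variance at most $C\lambda N/T$. The diagonal part with $z_{kt}^2$ replaced by $z_{kt}^2\ind(|z_{kt}|\le\sqrt T)$ has mean zero and variance at most $C\lambda N\omega$. The rest has mean absolute value at most $CN\omega$. Collecting the bounds and using \eqref{Lam} proves the proposition.
\end{proof}

We now introduce smooth test functions. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Let $\varphi$ range over smooth functions from $\mathbb R^{\cA}$ to $[0,1]$ whose first three derivatives have operator norm at most $\ell^{10}$.

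For a nonempty set $\mathcal G$ of signed assets $(i,\pm)$ and $u\in(-\infty,\infty]$, define
\[
\Theta(x)=\chi\Bigl(\ell^{-1}\log\sum_{(i,\pm)\in\mathcal G}e^{\pm\ell^2x_i}-\ell u\Bigr).
\]
It equals $1$ if $\max_{\mathcal G}(\pm x_i)\le u-1/\ell$, and $0$ if $\max_{\mathcal G}(\pm x_i)\ge u+2/\ell$. Let $\pi_i(x)$ be the share of asset $i$ in the sum, and put $\|h\|_{k,x}^k=\sum_i\pi_i(x)|h_i|^k$. The derivatives of the logarithm are cumulants under the normalized weights. Hence, for $k\le3$,
\begin{equation}\label{soft}
|\nabla^k\Theta(x)[h_1,\dots,h_k]|\le C\ell^{2k}\prod_j\|h_j\|_{k,x},\qquad \pi_i(x+h)\le e^{2\ell^2|h|_\infty}\pi_i(x).
\end{equation}
This use of a smooth maximum follows Chernozhukov, Chetverikov and Kato (2013, 2017). We also use Nazarov's inequality, stated in the latter paper. It gives
\begin{equation}\label{naz}
\sup_u\Prb\bigl\{|\max_{\mathcal G}(\pm y_i)-u|\le\epsilon\bigr\}\le C\epsilon\sqrt\ell .
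\end{equation}

Let $\xi_{it}$ be $\eta_{it}\ind(|\eta_{it}|\le\sqrt T/\ell^2)$ minus its mean. Put $\bar x_i=\sum_tb_t\xi_{it}$ and
\[
S=(W_a/\Lambda_a)_{a\in\cA},\qquad S^G=\Bigl(\sum_i(y_i^a-\mu_a)/\Lambda_a\Bigr)_{a\in\cA}.
\]
The invariance principle for multilinear polynomials (Mossel, O'Donnell and Oleszkiewicz, 2010) loses a factor exponential in the degree. We avoid this loss by a cutoff that controls all the influences at once.

\begin{proposition}[Gaussian replacement]\label{lind}
Uniformly in $\varphi$ and $\Theta$, $\ \E\varphi(S)\Theta(\bar x)-\E\varphi(S^G)\Theta(y)\to0$.
\end{proposition}

\begin{proof}
Regard $\Psi=(\Pi_i)_{i\le N}$ as an element of a real Hilbert space with norm
\[
\|\Psi\|^2=\frac1N\sum_{a\in\cA}\sum_ie^{-\rho_a^2}\,\mathrm{avg}_{|s|=\rho_a}|\Pi_i(s)|^2 .
\]
Since $\E|\Pi_i(s)|^2\le e^{|s|^2}$, we have $\E\|\Psi\|^2\le\ell$, for Gaussian errors as well. Inserting the factor $\chi(\|\Psi\|^2/\ell^2)$ thus changes an expectation by at most $1/\ell$.

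In $\varphi(S)\chi(\|\Psi\|^2/\ell^2)\Theta(\bar x)$, replace $(\eta_{\cdot t},\xi_{\cdot t})$ by $(g_t,g_t)$ one date at a time. Here the $g_t$ are independent $N(0,R)$ vectors. At step $t$, condition on the other dates and write
\[
S=S^{(t)}+\zeta,\qquad \Psi=\Psi^{(t)}+\psi,\qquad \bar x=\bar x^{(t)}+h .
\]
The increments $\zeta$ and $\psi$ are linear in $\eta_{\cdot t}$, and $h=b_t\xi_{\cdot t}$. Explicitly,
\[
\psi_i(s)=sb_t\eta_{it}\Pi_i^{(t)}(s),\qquad \zeta_a=\frac{b_t}{\Lambda_a}\sum_i\eta_{it}\,\cL_a[se^{s^2/2}\Pi_i^{(t)}].
\]
Let $\nu_t$ be the conditional mean of $|\zeta|^2$. By \eqref{Lam} and \eqref{cauchy},
\[
\nu_t\le C\lambda\ell^2\|\Psi^{(t)}\|^2/T,\qquad \|\psi\|^2\le C\ell\|\Psi^{(t)}\|^2\,Y/T,
\]
where $Y$ is a convex combination of the $\eta_{it}^2$ with weights determined by the other dates. Each term of $W_a$ involves at most $a$ dates, and replacement preserves second moments. Therefore $\sum_t\E\nu_t\le\sum_{a\in\cA}a\le\ell^2$.

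\emph{Case 1: $\|\Psi^{(t)}\|^2>8\ell^2$.} The cutoff vanishes unless $\|\psi\|\ge\|\Psi^{(t)}\|/2$, which forces $Y\ge cT/\ell$. By Lemma~\ref{tails}, this has probability at most $C\ell^2\omega/T$, before and after the replacement.

\emph{Case 2: $\|\Psi^{(t)}\|^2\le8\ell^2$.} Expand to second order in $(\zeta,\psi,h)$. The first three derivatives of the cutoff in $\Psi$ are bounded. Since $|h|_\infty\le C\ell^{-2}$, the weights $\pi_i$ along the segment are at most $C\pi_i(\bar x^{(t)})$. With $\mathfrak m(u)=\min(u^2,u^3)$, the remainder is thus at most
\[
\ell^C\Bigl\{\sum_a\mathfrak m(|\zeta_a|)+\mathfrak m(\|\psi\|)+\|h\|_{3,\bar x^{(t)}}^3\Bigr\}.
\]
Each $\zeta_a$ is conditionally a multiple of a unit form, and $T\nu_t\le C\lambda\ell^4$. By Lemma~\ref{tails}, the conditional mean of the remainder is at most $\ell^C(\nu_t+1/T)\sqrt{\lambda\omega}$. The same holds for the Gaussian increment. There we bound $\|h\|_{k,x}$ by $|h|_\infty$ and use $\E|b_tg_t|_\infty^3\le C(\ell/T)^{3/2}$.

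The first-order terms have mean zero. The second-order terms would have equal means if $h$ were $b_t\eta_{\cdot t}$. Since $\E(\xi_{it}-\eta_{it})^2\le C\ell^4\omega$, Cauchy--Schwarz and \eqref{soft} bound their discrepancy by $\ell^C(\nu_t+1/T)\sqrt\omega$.

Summing over $t$ gives a total error of at most $\ell^C\sqrt{\lambda\omega}+2/\ell\to0$.

After all replacements, $\bar x$ has become $y=\sum_tb_tg_t\sim N(0,R)$. Expand $H_m(y_i)$ by the Hermite addition formula. The terms with $m$ distinct dates sum to $m!e_{m,i}$. They are orthogonal to the terms with a repeated date, for every pair of assets. Hence \eqref{orth} gives $\E(S_a-S_a^G)^2\le Ca^2/T$ for Gaussian errors, which is negligible.
\end{proof}

The next proof applies the second-order Poincar\'e method of Chatterjee (2009) after a truncation adapted to each order.

\begin{proposition}[The Gaussian case]\label{gauss}
Uniformly in $\varphi$ and $\Theta$, $\ \E\varphi(S^G)\Theta(y)-\E\varphi(Z_N)\,\E\Theta(y)\to0$.
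\end{proposition}

\begin{proof}
\emph{Step 1: bivariate moments.} For standard normal $y_1,y_2$ with correlation $r$, put $J_a(r)=\E(y_1y_2)^a=\sum_mc_{am}^2m!r^m$. Then $\Lambda_a^2=\sum_{i,j}\{J_a(r_{ij})-\mu_a^2\}$. We have $c_{am}\le\mu_aa^{m/2}/m!$, with equality for $m=0,2$. Hence
\[
1+a^2r^2/2\le J_a(r)/\mu_a^2\le\cosh(ar).
\]
Let $k(r)$ be a power series in $r^2$ with nonnegative coefficients and $k(0)=0$. Then
\begin{equation}\label{dom}
k\le\epsilon J_a\ \text{ on }[-1,1]\quad\Longrightarrow\quad\sum_{i,j}k(r_{ij})\le C\epsilon\Lambda_a^2 .
\end{equation}
Indeed, $J_a(r)\le3\{J_a(r)-\mu_a^2\}$ for $|r|\ge1/a$. For $|r|<1/a$, we have $k(r)\le a^2r^2k(1/a)\le2\cosh(1)\,\epsilon\{J_a(r)-\mu_a^2\}$.

In polar coordinates, $y_1y_2$ is a $\chi_2^2$ variable times an independent factor bounded by one. The $a$th moment of $\chi^2_2$ is $2^aa!$. So, for even $j$,
\begin{equation}\label{ratio}
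J_{a+j}(r)\le\{2(a+j)\}^jJ_a(r).
\end{equation}

\emph{Step 2: truncation.} Put $\Delta=\ell^{2/3}$ and $L^2=2a+\Delta$. Define
\[
h_a(u)=u^a\chi(u^2-L^2+1),\qquad F_a(y)=\Lambda_a^{-1}\sum_i\{h_a(y_i)-\E h_a(y_i)\}.
\]
The function $g(u)=u^a-h_a(u)$ is even, and $0\le g(u)\le u^{a+j}/L^j$ for even $j$. Take $j$ to be the largest even integer not exceeding $\Delta/4$. By \eqref{ratio},
\[
\Cov\{g(y_1),g(y_2)\}\le\{1-\Delta/(2L^2)\}^jJ_a(r)\le e^{-c\ell^{1/3}}J_a(r).
\]
Also, $h_a'$ is odd and $|h_a'(u)|\le C\ell|u|^{a-1}$. As $J_a\ge1$, this gives $r\,\E h_a'(y_1)h_a'(y_2)\le C\ell^2J_a(r)$. By Hermite expansion, both left-hand sides are series of the kind allowed in \eqref{dom}. Thus
\begin{equation}\label{trunc}
\E(S_a^G-F_a)^2\le Ce^{-c\ell^{1/3}},\qquad \E\,\nabla F_a^\T R\,\nabla F_a\le C\ell^2 .
\end{equation}
Finally, $|h_a''|\le\ell^CL^a$ and $L^{2a}\le C\mu_{2a}e^{a+\Delta/2}$. Condition \eqref{range} gives $e^a\le N\lambda^{-2}e^{-\Delta}$. The Hessian of $F_a$ is diagonal, so
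\begin{equation}\label{hess}
\lambda\sup_y\|\nabla^2F_a(y)\|_{\mathrm{op}}\le\ell^Ce^{-\Delta/4}.
\end{equation}

\emph{Step 3: interpolation.} Let $y'$ be an independent copy of $y$, and put $y^u=uy+\sqrt{1-u^2}\,y'$. The Gaussian covariance identity states that
\[
\Cov\{f(y),k(y)\}=\int_0^1\E\,\nabla f(y^u)^\T R\,\nabla k(y)\,du
\]
for smooth Lipschitz $f$ and $k$. Put $\Gamma_{aa'}=\int_0^1\nabla F_a(y^u)^\T R\,\nabla F_{a'}(y)\,du$, which has mean $\Cov(F_a,F_{a'})$. By the Gaussian Poincar\'e inequality, the variance of the integrand is at most
\[
4\lambda^2\max_a\sup_y\|\nabla^2F_a\|_{\mathrm{op}}^2\ \max_a\E\,\nabla F_a^\T R\,\nabla F_a\le\ell^Ce^{-\Delta/2}.
\]
The vectors $S^G$ and $Z_N$ have the same covariance matrix. So \eqref{trunc} yields
\[
\E|\Gamma_{aa'}-\Cov(Z_N)_{aa'}|\le Ce^{-c\ell^{1/3}}.
\]
Each coordinate of $R\nabla F_a(y)$ has mean zero. As a function of the underlying standard Gaussian vector, its Lipschitz constant is at most the left side of \eqref{hess}, since $\sum_jr_{ij}^2\le\lambda$. Gaussian concentration gives $\E|R\nabla F_a|_\infty\le\ell^Ce^{-\Delta/4}$.

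Take $Z_N$ independent of $(y,y')$, and write $F=(F_a)_a$. Differentiate $\E\varphi(\sqrt\theta F+\sqrt{1-\theta}Z_N)\Theta(y)$ in $\theta\in(0,1)$. Apply the covariance identity to each $F_a$, and integrate by parts in $Z_N$. By \eqref{soft}, the derivative is bounded in absolute value by
\[
\ell^C\Bigl\{\max_{a,a'}\E|\Gamma_{aa'}-\Cov(Z_N)_{aa'}|+\theta^{-1/2}\max_a\E|R\nabla F_a|_\infty\Bigr\}.
\]
Its integral tends to zero. By \eqref{trunc}, we may replace $F$ by $S^G$.
\end{proof}

The last two propositions give, uniformly in $\varphi$ and $\Theta$,
\begin{equation}\label{joint}
\E\varphi(S)\Theta(\bar x)-\E\varphi(Z_N)\,\E\Theta(y)\to0 .
\end{equation}
Call asset $i$ \emph{regular} if $\max_t|\eta_{it}|\le\sqrt T/\ell^2$. Let $t_i^0=b^\T\eta_i/\sqrt{X_i}$.

\begin{lemma}[Extreme coordinates]\label{ext}
(i) With probability tending to one, all assets satisfy $|t_i^0|\le|\bar x_i|+C$, and all regular assets satisfy $|X_i-1|\le C\ell^{-3/2}$ and $|t_i^0-\bar x_i|\le C/\ell$.

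(ii) Fix $c'>0$. Let $G$ be a set of at least $\lambda N^{c'}$ assets with prescribed signs $\varsigma_i$, and put $u_G=\sqrt{2\log(|G|/\lambda)}$. With probability tending to one, uniformly in $G$ and the signs,
\[
\max_{i\in G}\varsigma_i\bar x_i\ge u_G-1,\qquad |\bar x_i|\le u_G-\ell^{1/4}\ \text{ for every irregular }i\in G .
\]
\end{lemma}

\begin{proof}
(i) The summands of $\bar x_i$ are bounded by $C\ell^{-2}$ and have total variance at most one. Bernstein's inequality gives
\begin{equation}\label{bern}
\Prb(|\bar x_i|>u)\le Ce^{-u^2/2},\qquad 0\le u\le2\sqrt\ell ,
\end{equation}
also when one date is omitted. It further shows that $T^{-1}\sum_t\eta_{it}^2\ind(|\eta_{it}|\le\sqrt T/\ell^2)$ exceeds $1+\ell^{-3/2}$ with probability $o(1/N)$. By Lemma~\ref{tails}, an asset has three or more entries above $\sqrt T/\ell^2$ in absolute value with probability at most $(C\ell^8\omega)^3=o(1/N)$. The centering of the $\xi_{it}$ shifts $\bar x_i$ by $O(\ell^6\omega)$.

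So, with probability tending to one, $|\bar x_i|\le2\sqrt\ell$ and $|x_i-\bar x_i|\le C$ for all $i$. For all regular $i$, also $X_i\le1+C\ell^{-3/2}$ and $b^\T\eta_i=\bar x_i+O(\ell^6\omega)$. Lemma~\ref{resid}(ii) now gives the claims.

(ii) Each row of $R$ has at most $\lambda\ell^2$ entries exceeding $1/\ell$ in absolute value. A greedy choice finds at least $|G|/(\lambda\ell^2)$ assets in $G$ whose pairwise correlations are at most $1/\ell$ in absolute value. Slepian's comparison with the equicorrelated vector of correlation $1/\ell$ gives $\max_G\varsigma_iy_i\ge u_G-o_p(1)$. Relation \eqref{joint} with $\varphi=1$ transfers this bound to $\bar x$.

For the second claim, take a union bound over the asset and the date of the large entry. That date contributes less than one to $|\bar x_i|$ and is independent of the other dates. By \eqref{bern}, the failure probability is at most
\[
C|G|\ell^8\omega\exp\{-(u_G-\ell^{1/4}-1)^2/2\}\le\lambda\omega\,e^{C\ell^{3/4}}\to0 .\qedhere
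\]
\end{proof}

\subsection{Proof of Theorem~\ref{clt}}

Let $\epsilon_a=C\{e^{-a/5}\sqrt N\omega+a^C\sqrt{\lambda\omega}\}$ be the bound from Proposition~\ref{expand}, divided by $\Lambda_a$. Then $\sum_{a\in\cA}\sqrt{\epsilon_a}\to0$. By Markov's inequality, with probability tending to one, coordinate $a$ of $T_N^\circ-S$ is at most $\sqrt{\epsilon_a}$ in absolute value for every $a\in\cA$.

The coordinates of $Z_N$ are standard normal. Moving the faces of a rectangle by $\sqrt{\epsilon_a}+\ell^{-2}$ in each coordinate $a$ thus changes its probability under $Z_N$ by at most $C\sum_a(\sqrt{\epsilon_a}+\ell^{-2})\to0$. Products of one-dimensional cutoffs of width $\ell^{-2}$ are admissible functions $\varphi$. Bound the indicator of the enlarged rectangle from above, and that of the reduced rectangle from below, by such products. Now apply \eqref{joint} with $\Theta=1$. \qed

\subsection{Proof of Theorem~\ref{sharp}}

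Each $t_i$ has the $t_v$ law. Since $\ell^2=o(v)$, its absolute moments of order $O(\ell)$ are asymptotic to the normal ones. So are its density and its tail at points of size $O(\sqrt\ell)$.

(i) The $t_i$ are independent. Choose $u$ with $N\Prb(|t_1|>u)=1$, so that $u^2\sim2\ell$. Put $V_i=(t_i/u)^q$ and $\vartheta=2/c_1<2$. Mills' ratio gives $N\Prb(V_1>x)\to x^{-\vartheta}$. Hence $\Prb(\max_iV_i\le x)\to\exp(-x^{-\vartheta})$ for $x>0$.

On $(0,u]$, the logarithmic derivative of $s^{2q}e^{-s^2/2}$ is at least $2q/u-u\ge cu$. Therefore
\[
N\E V_1^2\ind(V_1\le1)\le CNe^{-u^2/2}/u\le C.
\]
Let $U'$ be the centered version of $\sum_iV_i\ind(V_i\le1)$, and put $U=U'+\sum_iV_i\ind(V_i>1)$. Then $\var(U')\le C$, and $U$ is an increasing affine function of $Q_{q,N}$. The number of $V_i$ above one has mean one, and $\max_iV_i$ is tight. So $U$ is tight.

For large fixed $x$,
\[
\liminf\Prb(U>x/2)\ge1-e^{-x^{-\vartheta}}-Cx^{-2}\ge x^{-\vartheta}/2 .
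\]
Every subsequential limit of $U$ is thus nondegenerate and not normal. The convergence of types theorem excludes a normal limit under any normalization.

Next, choose $x_0$ with $\Prb(U\le x_0)\ge1/2$ for all $N$. For $x>\max(1,x_0)$,
\[
\Prb(U\le x_0,\ \max_iV_i>x)\le\Prb(U'\le x_0-x)\le C(x-x_0)^{-2}.
\]
The product of the two marginal probabilities has lower limit at least $(1-e^{-x^{-\vartheta}})/2$. This is strictly larger when $x$ is large, which proves the dependence claim.

(ii) Take $n=\lfloor N/\lambda^2\rfloor$ independent groups, each consisting of $\lambda$ assets with identical errors. Let the other assets be independent. The largest eigenvalue is $\lambda$, and
\[
\Lambda_q^2=(n\lambda^2+N-n\lambda)(\mu_{2q}-\mu_q^2).
\]
Choose $\theta\in(1/2,1)$ with $\theta c_1>1$. Let $t_{(j)}$ be the common statistic of group $j$. The von Bahr--Esseen inequality and Stirling's formula give
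\[
\frac{\E\bigl|\sum_{j\le n}(t_{(j)}^q-\mu_{q,v})\bigr|^{2\theta}}{(n\mu_{2q})^\theta}\le Cn^{1-\theta}\theta^{\theta q}\le Ce^{(1-\theta)(\log n-\theta q)}\to0 .
\]
So the groups contribute $o_p(1)$ to $Q_{q,N}/\sqrt{B_{qq}}$. The contribution of the other assets has mean zero and variance at most $1/2+o(1)$. By Fatou's lemma, every limit law has second moment at most $1/2$. \qed

\subsection{Proof of Theorem~\ref{bhat}}

The estimator does not depend on the alphas or on the scales $\sigma_i$, so take $\sigma_i=1$. Then $\widehat S^{(l)}=AV^{(l)}A^\T$, where $V^{(l)}$ is the unbiased residual covariance matrix of the $z_t$ in block $l$.

For a unit vector $u$, the number $u^\T V^{(l)}u$ is the residual variance of i.i.d.\ unit forms. Their fitted sum of squares has mean at most $p+1$. Truncation at $\sqrt T$ and Lemma~\ref{tails} therefore give $\E|u^\T V^{(l)}u-1|\le C\sqrt{\ell\omega}$. By spectral decomposition, every positive semidefinite $H$ satisfies
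\begin{equation}\label{psd}
\E|\tr\{(V^{(l)}-I)H\}|\le C\sqrt{\ell\omega}\;\tr H .
\end{equation}

Put $d_i=1/\widehat S^{(0)}_{ii}$. By Lemma~\ref{resid}(i), we may restrict to the event $\max_id_i\le1+2\ell^{-2}$, which depends only on block $0$. Replace $\widehat S^{(m)},\dots,\widehat S^{(1)}$ by $R$ in $N\widehat\kappa_m$, one at a time. The change caused by block $l$ is $\tr\{(V^{(l)}-I)A^\T KA\}$, where
\[
K_{ij}=(d_id_j)^{m/2}\,r_{ij}^{m-l}\prod_{1\le k<l}\widehat S^{(k)}_{ij}.
\]
The matrix $K$ is positive semidefinite by the Schur product theorem, and it is independent of block $l$. Given block $0$, the mean of $\tr(A^\T KA)$ is $\sum_{i,j}(d_id_j)^{m/2}r_{ij}^m\le CN\kappa_m$. By \eqref{psd}, the total change has mean absolute value at most $Cm\sqrt{\ell\omega}\,N\kappa_m$.

On the same event,
\[
|(d_id_j)^{m/2}-1|\le Cm\bigl(|\widehat S^{(0)}_{ii}-1|+|\widehat S^{(0)}_{jj}-1|\bigr).
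\]
Since $r_{ij}^m\ge0$, removing the weights costs the same amount. Summing over even $m\le\ell$ gives $\max_m|\widehat\kappa_m/\kappa_m-1|=O_p(\ell^3\sqrt\omega)$. The coefficients in \eqref{B} are positive, so the theorem follows. \qed

\subsection{Proof of Theorem~\ref{power}}

Let $\mathcal S$ be the set of assets with nonzero alpha, and let $\varsigma_i$ be the sign of $\delta_i$. Let $G\subset\mathcal S$ have size $N^{\theta+o(1)}$ with $\theta>0$. Lemma~\ref{ext} shows that, with probability tending to one uniformly in $G$, some regular $i\in G$ satisfies
\begin{equation}\label{hit}
|t_i|\ge\{\sqrt\tau+\sqrt\theta-o(1)\}\sqrt{2\ell}.
\end{equation}

(i) Since $\gamma<3/4$ and $\tau'<1/4$, we have $\tau'<1-\gamma$. Take $N^{1-\gamma-\tau'+o(1)}$ disjoint groups of $\lceil N^{\tau'}\rceil$ assets in $\mathcal S$. By \eqref{hit} and Markov's inequality, with probability tending to one, at least half of the groups contain an asset with
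\[
t_i^2\ge\{1-o(1)\}8\tau'\ell=\{1-o(1)\}2a.
\]
By \eqref{Lam}, on this event,
\[
\Lambda_a^{-1}\sum_{i\in\mathcal S}t_i^a\ge N^{1/2-\gamma-\tau'-o(1)}e^{a/2}=N^{1/2-\gamma+\tau'-o(1)}.
\]
The centering of these assets is negligible, since $|\mathcal S|\mu_{a,v}/\Lambda_a\le CN^{1/2-\gamma}$. The assets outside $\mathcal S$ satisfy $H_0$ and our assumptions. Proposition~\ref{expand} and \eqref{orth}, applied to them, show that they contribute $O_p(1)$. Theorem~\ref{bhat} completes the proof.

(ii) Apply \eqref{hit} with $G=\mathcal S$ and $\theta=1-\gamma$.

(iii) Here $\max_i|X_i-1|=o_p(1)$, and $\max_{i\in\mathcal S}|b^\T\eta_i|\le\sqrt{2(1-\gamma)\ell}+1$ with probability tending to one. Hence $\max_{i\in\mathcal S}t_i^2\le(2-c)\ell$ with probability tending to one, with or without the alphas. The maximum over the other assets is $\{2+o_p(1)\}\ell$. So $\mathcal S$ does not affect $L_{\infty,N}$, and it contributes $O_p(N^{1/2-\gamma}\ell^{a/2})=o_p(1)$ to $Q_{a,N}$. \qed

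\subsection{Proof of Theorem~\ref{indep} and Corollary~\ref{comb}}

Apply Lemma~\ref{ext} with $G=\{1,\dots,N\}$. With probability tending to one, both $\max_i|t_i|$ and $\max_i|\bar x_i|$ are attained at regular assets. They then differ by at most $C/\ell$.

Let $\mathcal G$ contain every asset with both signs. By \eqref{naz}, shifting the threshold by $C/\ell$ changes the distribution function of $\max_i|y_i|$ by $O(\ell^{-1/2})$. Now repeat the proof of Theorem~\ref{clt}, using products $\varphi\Theta$ in \eqref{joint}. This gives the first assertion of Theorem~\ref{indep}. By Theorems~\ref{clt} and~\ref{bhat}, estimating the variances changes all coordinates of $T_N^\circ$ by $O_p(\ell^4\sqrt\omega)=o_p(\ell^{-2})$. The same argument then gives the second assertion.

For the corollary, let $G_N$ be the distribution function of the largest coordinate of $Z_N$. It is Lipschitz with constant at most $\ell$. Suppose two Gaussian covariance matrices differ entrywise by at most $\epsilon$. Interpolation shows that the corresponding means of $\varphi$ differ by at most $\ell^C\epsilon$. Theorem~\ref{bhat} and smoothing thus give $\sup_u|\widehat G(u)-G_N(u)|=o_p(1)$.

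Hence $p_L=1-G_N(\max_aT_{a,N})+o_p(1)$, and part (i) follows from Theorem~\ref{indep}. For part (ii), a union bound gives $p_L\le\ell\{1-\Phi(\max_aT_{a,N})\}$, where $\Phi$ is the standard normal distribution function. Apply Theorem~\ref{power}(i) when $\gamma<3/4$, and Theorem~\ref{power}(ii) otherwise. \qed

\section*{References}
\begingroup\small\parindent=0pt\parskip=3pt

Ben Arous, G., Bogachev, L. V. and Molchanov, S. A. (2005). Limit theorems for sums of random exponentials. \emph{Probab. Theory Related Fields} 132, 579--612.

Bogachev, L. (2006). Limit laws for norms of IID samples with Weibull tails. \emph{J. Theoret. Probab.} 19, 849--873.

Cai, T. T., Liu, W. and Xia, Y. (2014). Two-sample test of high dimensional means under dependence. \emph{J. R. Stat. Soc. B} 76, 349--372.

Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probab. Theory Related Fields} 143, 1--40.

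Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. \emph{Ann. Statist.} 41, 2786--2819.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. \emph{Ann. Probab.} 45, 2309--2352.

Delaigle, A., Hall, P. and Jin, J. (2011). Robustness and accuracy of methods for high dimensional data analysis based on Student's $t$-statistic. \emph{J. R. Stat. Soc. B} 73, 283--301.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. \emph{Ann. Statist.} 32, 962--994.

Feng, L., Jiang, T., Li, X. and Liu, B. (2024). Asymptotic independence of the sum and maximum of dependent random variables with applications to high-dimensional tests. \emph{Statist. Sinica} 34, 1745--1763.

Feng, L., Lan, W., Liu, B. and Ma, Y. (2022). High-dimensional test for alpha in linear factor pricing models with sparse alternatives. \emph{J. Econometrics} 229, 152--175.

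Gibbons, M. R., Ross, S. A. and Shanken, J. (1989). A test of the efficiency of a given portfolio. \emph{Econometrica} 57, 1121--1152.

Giessing, A. and Fan, J. (2020). Bootstrapping $\ell_p$-statistics in high dimensions. arXiv:2006.13099.

Hall, P. and Jin, J. (2010). Innovated higher criticism for detecting sparse signals in correlated noise. \emph{Ann. Statist.} 38, 1686--1732.

He, Y., Xu, G., Wu, C. and Pan, W. (2021). Asymptotically independent U-statistics in high-dimensional testing. \emph{Ann. Statist.} 49, 154--181.

Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. \emph{Math. Methods Statist.} 6, 47--69.

Jan{\ss}en, A. (2010). Limit laws for power sums and norms of i.i.d.\ samples. \emph{Probab. Theory Related Fields} 146, 515--533.

Jensen, M. C. (1968). The performance of mutual funds in the period 1945--1964. \emph{J. Finance} 23, 389--416.

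Kock, A. B. and Preinerstorfer, D. (2023). Consistency of $p$-norm based tests in high dimensions: characterization, monotonicity, domination. \emph{Bernoulli} 29; arXiv:2103.11201.

Kock, A. B. and Preinerstorfer, D. (2024). Enhanced power enhancements for testing many moment equalities: beyond the $2$- and $\infty$-norm. arXiv:2407.17888.

Liu, A., Yan, G. and Wang, Z. (2026). Adaptive tests of pricing restrictions with observed and latent factors. arXiv:2611.25549.

Liu, Y. and Xie, J. (2020). Cauchy combination test: a powerful test with analytic $p$-value calculation under arbitrary dependency structures. \emph{J. Amer. Statist. Assoc.} 115, 393--402.

Mossel, E., O'Donnell, R. and Oleszkiewicz, K. (2010). Noise stability of functions with low influences: invariance and optimality. \emph{Ann. of Math.} 171, 295--341.

Pesaran, M. H. and Yamagata, T. (2024). Testing for alpha in linear factor pricing models with a large number of securities. \emph{J. Financial Econometrics} 22, 407--460.

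Shi, H. (2026). A note on the finite-exceedance dependence principle for sum--maximum asymptotic independence. arXiv:2611.03351.

Xia, Q. and Zhang, X. (2024). Adaptive testing for alphas in high-dimensional factor pricing models. \emph{J. Bus. Econom. Statist.} 42, 640--653.

Xu, G., Lin, L., Wei, P. and Pan, W. (2016). An adaptive two-sample test for high-dimensional means. \emph{Biometrika} 103, 609--624.

Zhang, Y., Wang, R. and Shao, X. (2025). Adaptive testing for high-dimensional data. \emph{J. Amer. Statist. Assoc.} 120, 1893--1905.

Zhao, P., Ma, H. and Feng, L. (2026). High dimensional alpha test for linear factor pricing model with $L_q$-norm. arXiv:2603.29764.

Zhong, P.-S., Chen, S. X. and Xu, M. (2013). Tests alternative to higher criticism for high-dimensional means under sparsity and column-wise dependence. \emph{Ann. Statist.} 41, 2820--2851.

\endgroup
\end{document}
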